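# A Screening Algorithm for the Analysis Transform Domain: General Frames at the Cost of an Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal with $k$ non-zero coefficients in an orthonormal basis of size $p$ can be recovered efficiently from about $2k\log(p/k)$ Gaussian measurements. When the coefficients are taken in a general frame, the known worst-case guarantees multiply this number by a power of the frame's condition number $\kappa$, and they inflate the error as well.

We remove $\kappa$ from the leading term. For every frame and every fixed support, a polynomial-time algorithm recovers the signal from $(2+\gamma)k\log(ep/k)+O_\gamma(\kappa^2k\log(e\kappa))$ Gaussian measurements. Its stability constant for noise independent of the matrix does not involve the frame. If $\kappa^2\log(e\kappa)=o(\log(p/k))$, it also attains the minimax denoising error of an orthonormal basis, including the constant. The main tool is that orthogonalizing a randomly thinned dictionary nearly preserves sparsity, however coherent the dictionary is.

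## 1. Introduction

The analysis model describes a signal $x\in\mathbb R^d$ through its coefficients $\Omega x$, where $\Omega\in\mathbb R^{p\times d}$ is a given operator [2]. At most $k$ of these coefficients are assumed to be non-zero, and one wishes to estimate $x$ from
$$y=Mx+e,\qquad M\in\mathbb R^{m\times d}.$$
We consider frames, that is, operators with $A\|z\|_2\le\|\Omega z\|_2\le B\|z\|_2$ for all $z$. We write
$$\kappa=B/A,\qquad L=\log(ep/k).$$

Orthonormal bases provide the benchmark. For Gaussian $M$ and $k/p\to0$, $\ell_1$-minimization recovers a fixed signal from $(2+o(1))kL$ measurements [9]. Under white noise of variance $\sigma^2$ and with $m\gg k\log p$, the minimax squared error is $(2+o(1))\sigma^2kL$ [10].

Analysis $\ell_1$-minimization was studied for tight frames in [3] and for general frames in [4]. Kabanava and Rauhut [5] showed that about $2\kappa^2kL$ Gaussian measurements suffice for a fixed signal (their frame bounds are the squares of ours). Finer estimates, which depend on the particular frame and signal, appear in [6].

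On the greedy side, Giryes [1] introduced transform domain iterative hard thresholding (TDIHT). His main theorem states that $O(\kappa kL)$ measurements give error $O(\kappa\|e\|_2)$ under adversarial noise and mean squared error $O(\kappa^2\sigma^2k\log p)$ under white noise. The condition actually proved there is a D-RIP constant below $1/(2\kappa)$. The usual estimate $m\gtrsim\delta^{-2}kL$ turns this into $O(\kappa^2kL)$ measurements. Our bounds improve on both counts. One can also avoid $\kappa$ in $m$ by tailoring the measurements to the frame [7, 8], whereas here $M$ is independent of $\Omega$.

For square $\Omega$, the problem is sparse regression with a known Gaussian covariance of condition number $\kappa^2$, and $\|\hat x-x\|_2$ is the prediction error. Efficient methods that escape the condition number are known for structured covariances [11] and for random supports [12]. Debiasing followed by thresholding gives a sharp constant for the error in the coefficients [13], but passing to the signal error reintroduces $\kappa$.

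### 1.1. Our Contribution

We propose an algorithm called transform domain screening and orthogonalization (TDSO). It requires no structure of the frame and no randomness of the support. Its guarantees are summarized below.

**Theorem 1.1 (Recovery Guarantees for TDSO with Frames).** *For every $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$, with the following property. Let $\Omega$ be any frame, let $x$ be fixed with $\|\Omega x\|_0\le k$, and let $M$ have i.i.d. $\mathcal N(0,1/m)$ entries. Suppose that*
$$(1+\gamma)N\le m\le p,\qquad N=2kL+C\kappa k\sqrt{L\log(e\kappa L)}.$$
*Then each of the following holds with probability at least $1-4(e\kappa L)^{-2k}$.*

1. *If $e=0$, TDSO recovers $x$ to any prescribed accuracy.*
2. *If $e$ is a fixed vector with $\|e\|_2\le\epsilon$, then $\|\hat x-x\|_2\le C\epsilon\sqrt{N/m}\le C\epsilon$.*
3. *If $e$ is white Gaussian noise of variance $\sigma^2$, independent of $M$, then*
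$$\|\hat x-x\|_2\le(1+\gamma)\frac{\sigma\sqrt N}{(1-\sqrt{N/m})^2}.$$

**Remark 1.2.** The inequalities $2ab\le a^2+b^2$ and $a\log L\le\varepsilon L+a\log(a/\varepsilon)$ give
$$N\le(2+\gamma)kL+O_\gamma(\kappa^2k\log(e\kappa)).$$
Hence $N=(2+o(1))kL$ whenever $\kappa^2\log(e\kappa)=o(L)$. This covers every family of frames with bounded $B/A$ as $k/p\to0$.

**Remark 1.3.** Theorem 1.1 follows from Theorem 4.1, which also allows approximate sparsity and noise chosen after seeing $M$. That theorem has a confidence parameter $\lambda$. Up to constants, two of its values compare with [1] as follows.

| | measurements | adversarial noise factor | squared error$/\sigma^2$ |
|---|---|---|---|
| TDIHT, as stated in [1] | $\kappa kL$ | $\kappa$ | $\kappa^2k\log p$ |
| $\lambda=\max\{L/\kappa^2,\log(e\kappa L)\}$, fixed support | $kL+\kappa k\sqrt{L\log(e\kappa)}$ | $\kappa$ | $kL+\kappa k\sqrt{L\log(e\kappa)}$ |
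| $\lambda=2L$, all supports at once | $\kappa kL$ | $\sqrt\kappa$ | $\kappa kL$ |

**Remark 1.4.** Unlike [1], we treat only Gaussian matrices, and our error bounds hold with high probability rather than in expectation. TDSO needs a bound on the noise level and costs more than TDIHT. Its constants are large, so the gain is asymptotic.

Several ingredients have precedents. Screening before fitting goes back to [14]. Graphlet screening [15] exploits the weak interaction among surviving variables when the Gram matrix is sparse, and [18] studies random subsets of incoherent dictionaries. Orthogonalizing highly ranked columns before running the Lasso is discussed in [16], and the orthogonalization we use is Löwdin's [17]. Our proofs borrow a counting device in the style of Kleitman and Winston [19] and the principle of Gaussian randomized smoothing [20]. The new ingredient is Lemma 2.3, which needs neither incoherence nor a sparse Gram matrix.

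### 1.2. Organization

Section 2 collects the notation and the probabilistic tools. Section 3 describes TDSO. Section 4 proves the guarantees and discusses their sharpness, and Section 5 concludes. The three main lemmas are proved in the appendices.

## 2. Notations and Preliminaries

The following conventions are used throughout.

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.
- For an index set $S$, $\Omega_S$ selects rows, $D_S$ selects columns, and $G_{SS}$ is a principal submatrix.
- $h_S$ is the restriction of $h$ to $S$, padded with zeros when needed.
- The letter $g$, with or without indices, denotes a standard Gaussian vector.

The first lemma lists standard facts. Parts (a) and (b) can be found in [23], and parts (c) and (d) follow by direct integration and Cauchy–Schwarz.

**Lemma 2.1.**

(a) *If $\Phi$ is $a$-Lipschitz, then $\mathbb P(\Phi(g)>\mathbb E\Phi(g)+at)\le e^{-t^2/2}$. In $\mathbb R^n$ we have $\sqrt n-1\le\mathbb E\|g\|\le\sqrt n$. An $n\times r$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt r+t$, except with probability $e^{-t^2/2}$.*

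(b) *In $\mathbb R^n$, $\mathbb P(|\|g\|^2/n-1|\ge t)\le2e^{-nt^2/8}$ for $0<t<1$.*

(c) *A centered Gaussian variable $\xi$ of variance at most one satisfies $\mathbb E(|\xi|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$.*

(d) *If $\mathbb P'$ has density $\Lambda$ with respect to $\mathbb P$, then $\mathbb P'(E)\le(\mathbb P(E)\,\mathbb E\Lambda^2)^{1/2}$. For $\mathbb P'=\mathcal N(a,1-b)$ and $\mathbb P=\mathcal N(0,1)$ with $0\le b<1$, we have $\mathbb E\Lambda^2=(1-b^2)^{-1/2}e^{a^2/(1+b)}$.*

**Lemma 2.2 (Gordon; see [21, Theorem II.1(i)]).** *Let $X$ be an $n\times p$ standard Gaussian matrix, let $\psi$ be continuous, and let $g\in\mathbb R^p$ and $g'\in\mathbb R^n$ be independent. For every real $a$,*
$$\mathbb P\Big(\min_{\|v\|=1}[\|Xv\|+\psi(v)]<a\Big)\le2\,\mathbb P\Big(\min_{\|v\|=1}[\|g'\|+\langle g,v\rangle+\psi(v)]\le a\Big).$$

The next lemma is the core of the paper. It assumes nothing about how $S$ meets the support of $h$, and it does not require independence.

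**Lemma 2.3.** *Let $0\preceq G\preceq I$, and let $h$ be supported on a set $T_0$ of size $k_1$. Let $\delta,\varepsilon\in(0,1]$, and let $n$ be an integer with $1\le n\le k_1$. Suppose that a random index set $S$ satisfies*
$$\mathbb P(F\subset S)\le\delta^{|F|}\quad\text{for every }F\text{ disjoint from }T_0.\tag{1}$$
*Then, except with probability $(3/\varepsilon)^{16k_1}\delta^n$, the vector $(G_{SS})^{1/2}h_S$ lies within $\varepsilon\|h\|$ of a vector with fewer than $k_1+n$ non-zero entries.*

Appendix A contains the proof. We now state the general recovery problem.

**Definition 2.4 (Problem $\mathcal P$).** We observe $y=Mx+e_G+e_A$. The matrix $M$ has i.i.d. $\mathcal N(0,1/m)$ entries, and $e_G$ is independent white Gaussian noise of variance at most $\sigma^2$. For a set $T$ of $k$ indices, the pair $(x,e_A)$ is *admissible* if $\|\Omega x\|\le AR$ and
$$\|e_A\|+\frac4A\Big(\|\Omega_{T^C}x\|_2+\frac{\|\Omega_{T^C}x\|_1}{\sqrt k}\Big)\le\eta.\tag{2}$$
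The decoder knows $y,M,\Omega,k,R,\sigma,\eta$, where $\sigma+\eta>0$. It does not know $T$.

It is enough to treat square operators. Let the columns of $W$ be an orthonormal basis of $\operatorname{range}(\Omega)^\perp$. The decoder draws, once, an $m\times(p-d)$ matrix $M'$ with i.i.d. $\mathcal N(0,1/m)$ entries, and makes the replacements
$$\Omega\leftarrow[\Omega/A,\ W],\qquad M\leftarrow[M,\ M'],\qquad x\leftarrow(x,0).$$
The measurements are unchanged, and the coefficients are divided by $A$. The new operator is square, with singular values in $[1,\kappa]$. Dropping the last $p-d$ coordinates of an estimate cannot increase its error.

From now on, therefore, $d=p$, $A=1$ and $D=\Omega^{-1}$, with $\|D\|\le1$ and $\|\Omega\|\le\kappa$. Probabilities over $M$ include the draw of $M'$.

## 3. Transform Domain Screening and Orthogonalization

### 3.1. Quick Review of TDIHT

Given $\hat x$, TDIHT forms $z=\hat x+M^*(y-M\hat x)$, keeps the $k$ largest entries of $\Omega z$, and applies $D$. Selecting $k$ entries out of $p$ requires a threshold of about $\sqrt L$ standard deviations. The passage through $\Omega$ and $D$ can amplify the resulting error by $\kappa$, so the two costs multiply.

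We separate these costs. In the transform domain we apply only a low threshold, which leaves a set $S$ that may be far larger than $k$. With $G=D^*D$, we then replace the surviving atoms by the orthonormal columns of
$$U_S=D_S(G_{SS})^{-1/2}.$$
Since $Dh_S=U_S(G_{SS})^{1/2}h_S$, Lemma 2.3 shows that the signal is still nearly sparse in these columns. The factor $\sqrt L$ is then paid in an orthonormal system.

### 3.2. The Screening and Orthogonalization Method

Let $Q$ be a large constant and let $\log(e\kappa L)\le\lambda\le2L$. For $m>N$, define
$$N=2kL+Q^4\kappa k\sqrt{L\lambda},\quad P=\frac N{k\lambda},\quad u=Qk\lambda,\quad q=\sqrt{\frac Nm},\quad\Gamma=\frac{\sqrt N}{(1-q)^2},\tag{3}$$
$$k_1=k+\lfloor k/Q\rfloor,\quad s=k+2\lfloor k/Q\rfloor,\quad\nu=20\sqrt u,\quad\theta=\sqrt{2L}+\nu/\sqrt s.$$

The first $m_0=m-\lceil m/Q\rceil$ rows and measurements form the *fitting block* $(M_0,y_0)$. The remaining ones, multiplied by $\sqrt m$, form the *reserve*.

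Given a noise level $\tau$, put $\mu=\tau(1+q)/(1-q)$ and $\|b\|_*=\max\{\|b\|_1,\sqrt s\|b\|\}$. We set $\operatorname{Fit}(S)=U_S\hat c+D\hat b$, where $(\hat c,\hat b)$ is the least-norm minimizer of
$$\tfrac12\|y_0-M_0(U_Sc+Db)\|^2+\mu\theta\big(\|c\|_1+2\|b\|_*\big).\tag{4}$$
The variable $b$ accounts for coefficients that the screening missed.

**Algorithm 1 ($\operatorname{Stage}_\tau(y)$).** Set $\hat f_0=0$, $J=1+\lceil2\log_2P\rceil$ and $n_0=\lceil320u\rceil$. For $j=1,\dots,J$, put $\tau_j=2^{J-j}Q\tau$ and $t_j=Q^2\kappa\sqrt\lambda\,\tau_j$, and do the following.

1. Read $n_0$ unused reserve rows. Let $\hat V_j$ be the mean square of their residuals with respect to $\hat f_{j-1}$.
2. Read $n_j=n_0+\lceil32\hat V_j/\tau_j^2\rceil$ further reserve rows $X$, with residual vector $\rho$. Take the perturbed gradient step
$$z_j=\hat f_{j-1}+X^*\rho/n_j+(\tau_j^2-\|\rho\|^2/n_j^2)_+^{1/2}\,g,$$
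where $g$ is drawn afresh.
3. Screen: $S_j=\{i:|(\Omega z_j)_i|\ge t_j\}$.
4. Orthogonalize and fit: $\hat f_j=\operatorname{Fit}(S_j)$.

Return $\hat f_J$. If the reserve runs out, return $0$.

The full method calls this stage at decreasing noise levels. Every call reuses the same rows.

**Algorithm 2 (TDSO).** Set $\hat w=0$ and $\bar\tau=(1+1/Q)\sigma+Q\eta/\sqrt{k\lambda}$. Let $t^*$ be the least non-negative integer with $2^{t^*}\bar\tau\ge R$. For $t=t^*,\dots,1,0$, put $\tau=2^t\bar\tau$ and do the following.

1. Compute $\operatorname{Stage}_\tau(y-MD\hat w+(\tau/Q)g)$ a total of $2t+1$ times, with independent randomness.
2. Let $\hat f$ be an output lying within $4\Gamma\tau$ of at least $t+1$ of the outputs, itself included. If there is none, choose any output.
3. Set $\hat x=D\hat w+\hat f$.
4. Let $\hat w$ keep the entries of $\Omega\hat x$ whose modulus exceeds $6\kappa\Gamma\tau\sqrt{P/k}$, and set its other entries to zero.

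Return $\hat x$.

TDSO computes at most $(t^*+1)^2J$ matrix square roots and solves as many second-order cone programs. Counting each of these as a polynomial-time operation, its running time is polynomial in $p$ and $\log(2+R/\bar\tau)$.

## 4. Frame Guarantees

The following theorem treats Gaussian noise, adversarial noise and model mismatch together.

**Theorem 4.1 (Stable Recovery and Denoising of TDSO).** *For every $\gamma\in(0,1)$ there is a constant $Q$ with the following property. Consider Problem $\mathcal P$ with a fixed set $T$. Let $\log(e\kappa L)\le\lambda\le2L$ and $(1+\gamma)N\le m\le p$, with $N$ as in (3).*

*With probability at least $1-e^{-2k\lambda}$ over $(M,e_G)$, the following holds for all admissible pairs $(x,e_A)$. With probability at least $1-e^{-2k\lambda}$ over its own randomness, TDSO returns $\hat x$ with*
$$\|\hat x-x\|\le(1+\gamma)\frac{\sigma\sqrt N}{(1-\sqrt{N/m})^2}+Q^2\sqrt{\frac N{k\lambda}}\;\eta.\tag{5}$$
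*If $\sigma=0$, the event on $M$ does not depend on $\eta$ or $R$.*

In all the proofs below, constants in $O(\cdot)$ depend only on $\gamma$. The symbol $o(1)$ denotes a deterministic quantity that tends to zero as $Q\to\infty$ with $\gamma$ fixed, uniformly in all other parameters. We take $Q$ sufficiently large.

The quantity $1-q$ is bounded below in terms of $\gamma$. Since $P=2L/\lambda+Q^4\kappa\sqrt{L/\lambda}$, we also have
$$P\ge\frac{Q^4\kappa}{\sqrt2},\qquad P\ge\frac{2L}\lambda,\qquad k\log P=O(k\lambda\log Q)=o(u),\qquad u=O(N/Q^3).\tag{6}$$

The proof rests on two lemmas. The first concerns the program (4).

**Lemma 4.2.** *Fix $S$ and $f=U_Sc+Db+f'$, where $c$ and $b$ are $s$-sparse and $\|f'\|\le\tau\sqrt N/P$. Let $y_0=M_0f+e_0$, where $e_0$ is white Gaussian noise of variance at most $\tau^2$, independent of $M_0$. With probability at least $1-e^{-9u}$,*
$$\|\operatorname{Fit}(S)-f\|\le(1+o(1))\Gamma\tau+O\big(\sqrt{QkL/N}\big)\|b\|.$$

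Together with Lemma 2.3, it yields the guarantee for one stage.

**Lemma 4.3.** *Fix $h$ with $\|h\|_0\le k_1$ and $\|h\|\le P^2\sqrt N\,\tau$. Let $e$ be white Gaussian noise with variance in $(0,\tau^2]$, independent of $M$. With probability at least $1-e^{-u}$,*
$$\|\operatorname{Stage}_\tau(MDh+e)-Dh\|\le(1+o(1))\Gamma\tau.\tag{7}$$

These lemmas are proved in Appendices B and C. Lemma 4.3 applies to a fixed vector, while the vectors arising in TDSO depend on $M$. The noise added in step 1 of Algorithm 2 bridges this gap.

*Proof of Theorem 4.1.* Write $w=\Omega x$.

**The event on $(M,e_G)$.** By Lemma 2.1(a) and $\binom p{2k}\le e^{2kL}\le e^m$, except with probability $2e^{-m/2}$ we have
$$\|MD_F\|\le4\ \text{ for all }|F|\le2k,\qquad\|e_G\|\le2\sigma\sqrt m.\tag{8}$$
Sort the entries of $w_{T^C}$ by modulus and split them into blocks of size $k$, as in [22, Proposition 3.5]. This gives $\|MDw_{T^C}\|\le4(\|w_{T^C}\|+\|w_{T^C}\|_1/\sqrt k)$. By (2),
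$$y=MDw_T+e_G+e',\qquad\|e'\|\le\eta\le\bar\tau\sqrt{k\lambda}/Q.\tag{9}$$

Consider the sets $F\supset T$ with $|F\setminus T|\le k/P$. Each has size at most $k_1$. By (6), their number is at most $(epP/k)^{k/P}\le e^{k\lambda+k}$. In each $\mathbb R^F$, take a net of mesh $\sqrt{k\lambda}/(4Q)$ in the ball of radius $P^2\sqrt N$, with at most $(1+8QP^{5/2})^{2k}$ points. The union $\mathcal H$ of these nets has $e^{o(u)}$ points.

Call a level $t\ge0$ *low* if $2^t<2Q\sqrt{m/(k\lambda)}$, and *high* otherwise. Since $m\le p$ and $L\le e^\lambda$, there are $O(L+\log Q)=e^{o(u)}$ low levels. At a high level, (8) gives $\|e_G\|\le\tau\sqrt{k\lambda}/Q$, where $\tau=2^t\bar\tau$.

For $h_0\in\mathcal H$, let $y_{t,h_0}=\tau MDh_0+e_G$ at low levels and $y_{t,h_0}=\tau MDh_0$ at high levels. Let $\pi_{t,h_0}$ be the probability, conditional on $(M,e_G)$, that
$$\|\operatorname{Stage}_\tau(y_{t,h_0}+(\tau/Q)g)-\tau Dh_0\|$$
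exceeds the right side of (7).

The total noise here has variance at most $\sigma^2+\tau^2/Q^2\le\tau^2$. Hence Lemma 4.3 gives $\mathbb E\pi_{t,h_0}\le e^{-u}$. The stage is homogeneous in $(y,\tau)$, so all high levels share the same $\pi_{t,h_0}$. Markov's inequality and a union bound now show that, with probability at least $1-e^{-u/2+o(u)}\ge1-e^{-2k\lambda}$, (8) holds and
$$\pi_{t,h_0}\le e^{-u/2}\quad\text{for all }t\text{ and all }h_0\in\mathcal H.$$
Fix $(M,e_G)$ in this event. When $\sigma=0$, homogeneity shows that the event does not depend on $\bar\tau$.

**The iteration.** We maintain the following invariant at the start of each level:

> The vector $h=w_T-\hat w$ has at most $k/P$ non-zero entries outside $T$, and $\|h\|\le P^2\sqrt N\,\tau$.

It holds initially because $\tau\ge R$. Assume it at level $t$. Choose $h_0\in\mathcal H$, in the same coordinate subspace as $h$, with $\|h-\tau h_0\|\le\tau\sqrt{k\lambda}/(4Q)$. By (8) and (9),
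$$\|(y-MD\hat w)-y_{t,h_0}\|\le3\tau\sqrt{k\lambda}/Q.$$
The added noise is fresh and has standard deviation $\tau/Q$. By Lemma 2.1(d), each call therefore satisfies
$$\|\text{output}-Dh\|\le(1+o(1))\Gamma\tau+\|h-\tau h_0\|=(1+o(1))\Gamma\tau\le2\Gamma\tau,\tag{10}$$
except with probability $(e^{-u/2}e^{9k\lambda})^{1/2}\le e^{-u/5}$.

Thus at least $t+1$ calls satisfy (10), except with probability $4^te^{-(t+1)u/5}$. In that case an output as in step 2 exists, and any such output is within $4\Gamma\tau$ of one satisfying (10). It follows that
$$\|\Omega\hat x-w_T\|\le\xi:=6\kappa\Gamma\tau.$$
Thresholding at $\xi\sqrt{P/k}$ leaves at most $k/P$ entries outside $T$. By (6), the new $\hat w$ also satisfies
$$\|\hat w-w_T\|\le(1+\sqrt P)\xi\le P^2\sqrt N\,\tau/2.$$
This is the invariant at the next level.

The failure probabilities sum over $t$ to at most $2e^{-u/5}\le e^{-2k\lambda}$. At $t=0$ there is a single call, so (10) gives $\|\hat x-Dw_T\|\le(1+o(1))\Gamma\bar\tau$. Finally, $\|x-Dw_T\|\le\eta$ and $\Gamma=O(\sqrt N)$, which proves (5). $\square$

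*Proof of Theorem 1.1.* Take $C=Q^4$ and $\lambda=\log(e\kappa L)$. The condition $N\le p$ implies $\kappa\le p/k$, so $\lambda\le2L$. Part 1 is Theorem 4.1 with $\sigma=0$ and $\eta$ arbitrarily small. Part 3 is the case $\eta=0$.

For part 2, multiply $y$ and $M$ by a uniformly random orthogonal matrix. The new matrix is Gaussian and independent of the new noise, which can be written as $\|e\|g/\|g\|$. Split this noise into $e_G=\|e\|g/\sqrt m$ and a remainder $e_A$. By Lemma 2.1(a), $\|e_A\|\le3\epsilon\sqrt{k\lambda/m}$, except with probability $2e^{-2k\lambda}$. Apply (5) with $\sigma=\epsilon/\sqrt m$ and $\eta=3\epsilon\sqrt{k\lambda/m}$. $\square$

The table in Remark 1.3 follows in the same way. For its second row, $\lambda\ge L/\kappa^2$ makes $N/(k\lambda)$ at most a constant times $\kappa^2$. The bound on $N$ follows by considering $\kappa\le L^{1/4}$ and $\kappa>L^{1/4}$ separately. For its third row, take a union bound over the at most $e^{kL}$ sets $T$.

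### 4.1. Result's Optimality

Suppose that $k/p\to0$ and $(k\log p)/m\to0$. For $\Omega=I$ and any $\epsilon>0$, Su and Candès [10, Theorem 1.3] proved that
$$\inf_{\hat x}\ \sup_{\|x\|_0\le k}\ \mathbb P\big(\|\hat x-x\|^2>(1-\epsilon)\,2\sigma^2k\log(p/k)\big)\to1.$$
If also $m\le p$ and $\kappa^2\log(e\kappa)=o(L)$, Theorem 1.1 attains this value up to a factor arbitrarily close to one, for every frame with condition number at most $\kappa$. Since this class contains the identity, no estimator has a better worst-case constant over it, whatever its running time.

When $\kappa^2\log(e\kappa)=o(L)$, our number of measurements matches the threshold $2k\log(p/k)$ of $\ell_1$-minimization in an orthonormal basis [9]. We do not claim that this threshold limits all decoders. Nor do we prove that the second term of $N$ is necessary when $\kappa$ is large.

## 5. Conclusion

For Gaussian measurements and a fixed support, a frame with moderate condition number costs no more than an orthonormal basis, to first order. This holds both for the number of measurements and for the denoising error, and it is achieved in polynomial time. Two questions remain open. One is whether the same leading term can be reached for all supports at once. The other is whether it can be reached with structured measurements and iterations as cheap as those of TDIHT.

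## Appendix A. Proof of Lemma 2.3

Assume $\|h\|=1$. Let $H=I-G$, and let $\Pi$ be the coordinate projection onto $S$. On $[0,1]$ we have
$$\sqrt{1-z}=1-\sum_{j\ge1}\alpha_jz^j,\qquad\alpha_j>0,\quad\sum_j\alpha_j=1,\quad\sum_{j>r}\alpha_j=\binom{2r}r4^{-r}\le r^{-1/2}.$$
Therefore
$$(G_{SS})^{1/2}h_S=h_S-\sum_{j\ge1}\alpha_j(\Pi H)^jh_S.$$
Take $r=\lceil4/\varepsilon^2\rceil$ and $Y=8r^2/\varepsilon^2$. The terms with $j>r$ have total norm at most $\varepsilon/2$.

**A sparse approximation.** Set $a_0=h_S$. For $j=1,\dots,r$, write $Ha_{j-1}=v_j+v_j'$, where $v_j$ contains the entries whose square exceeds $1/(Yk_1)$, and set $a_j=\Pi v_j$. All these vectors have norm at most one, and each $v_j$ has at most $Yk_1$ non-zero entries. By induction,
$$\|(\Pi H)^jh_S-a_j\|\le\sum_{i\le j}\|\Pi v_i'\|.$$
The vector $a_0-\sum_{j\le r}\alpha_ja_j$ is thus the required approximation, provided that:

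- (i) fewer than $n$ indices of $S\setminus T_0$ lie in $\bigcup_j\operatorname{supp}v_j$;
- (ii) $\|\Pi v_j'\|^2\le2/Y$ for every $j$.

Indeed, (i) gives the sparsity, and (ii) bounds the additional error by $r\sqrt{2/Y}=\varepsilon/2$.

**Counting the possible computations.** Given $S\cap T_0$, the recursion can be carried out by asking whether $i\in S$ for each new index $i\notin T_0$ that appears in some $\operatorname{supp}v_j$. Ask these questions in order of $j$ and then of $i$, and stop at the $n$-th positive answer. There are at most $rYk_1$ questions.

A *record* consists of $S\cap T_0$ and the positions of the positive answers in this sequence. It determines all queried indices and all computed vectors without further reference to $S$. The number of records is at most
$$2^{k_1}\sum_{i\le k_1}\binom{\lfloor rYk_1\rfloor}i\le(2erY)^{k_1}.$$

A record with $n$ positive answers specifies $n$ indices outside $T_0$ that belong to $S$. By (1), it occurs with probability at most $\delta^n$.

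Any other record satisfies (i) and specifies $v_1',\dots,v_r'$. Fix one such vector $v'$, and put $\pi_i=Yk_1(v_i')^2\in[0,1]$, so that $\sum_i\pi_i\le Yk_1$. The indices of $T_0$ contribute at most $k_1$ to this sum. Hence (ii) can fail for $v'$ only if $\Sigma:=\sum_{i\in S\setminus T_0}\pi_i>k_1$. For $z\ge1$, expanding the product and applying (1) gives
$$\mathbb Ez^{\Sigma}=\mathbb E\prod_{i\notin T_0}\big(1+(z^{\pi_i}-1)\mathbf 1_{i\in S}\big)\le\prod_i(1+\delta z\pi_i)\le e^{\delta zYk_1}.$$
Choosing $z=1/(\delta Y)$ yields $\mathbb P(\Sigma>k_1)\le(e\delta Y)^{k_1}$. This bound is trivially true if $\delta Y>1$.

Summing over the records and over $j$, the probability that (i) or (ii) fails is at most
$$(2erY)^{k_1}\,r\,(eY)^{k_1}\delta^n\le(2e^2r^2Y^2)^{k_1}\delta^n\le(3/\varepsilon)^{16k_1}\delta^n.$$
The last step uses $r\le5\varepsilon^{-2}$ and $Y\le200\varepsilon^{-6}$. $\square$

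## Appendix B. Proof of Lemma 4.2

Write $U=U_S$ and $K=\operatorname{supp}c$. For an arbitrary pair $(c',b')$, put
$$\Delta=Uc'+Db',\qquad Z=\|c'_{K^C}\|_1+\|b'\|_*.$$
The columns of $U$ are orthonormal and $\|D\|\le1$. Hence
$$\|c'\|\le\|\Delta\|+\|b'\|\le\|\Delta\|+\|b'\|_*/\sqrt s.\tag{11}$$

**Gaussian estimates.** Let $\operatorname{soft}$ denote entrywise soft thresholding at $\sqrt{2L}$, and define
$$\Phi(g)=\|(U^*g)_K\|+\|\operatorname{soft}(U^*g)\|+\|\operatorname{soft}(D^*g)\|.$$
This function is $3$-Lipschitz. Lemma 2.1(c) gives $\mathbb E\Phi\le\sqrt s+2\sqrt{pe^{-L}}\le3\sqrt s$. Thus $\Phi(g)\le\nu$, except with probability $e^{-10u}$. In that case (11) gives, for all $(c',b')$,
$$|\langle g,\Delta\rangle|\le\sqrt{2L}\,Z+\nu\max\{\|c'\|,\|b'\|\}\le\theta Z+\nu\|\Delta\|.\tag{12}$$

Apply Lemma 2.2 to $\sqrt mM_0$ with $a=\sqrt{m_0}-2\nu$. For $\psi(\Delta)$ take the infimum of $\theta Z$ over all representations of $\Delta$, which is a finite seminorm and hence continuous. By (12) and Lemma 2.1(a), except with probability $4e^{-10u}$,
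$$\|M_0\Delta\|\ge(1-o(1))\|\Delta\|-\theta Z/\sqrt m\quad\text{for all }(c',b').\tag{13}$$

Conditionally on $e_0$, the vector $M_0^*e_0$ is distributed as $\|e_0\|g/\sqrt m$. Also $\|e_0\|\le\tau(\sqrt{m_0}+\nu)$, except with probability $e^{-10u}$, and this is at most $\tau\sqrt m$ by (6). Using (12) again, except with probability $3e^{-10u}$ we have
$$\langle e_0,M_0\Delta\rangle\le\tau(\theta Z+\nu\|\Delta\|)\ \text{ for all }(c',b'),\qquad\|M_0f'\|\le2\|f'\|.\tag{14}$$
The total failure probability is at most $e^{-9u}$.

**The error bound.** Take $c'=\hat c-c$ and $b'=\hat b-b$. We have $\|b\|_*=\sqrt s\|b\|$, and (11) gives $\|c'_K\|_1\le\sqrt s\|\Delta\|+\|b'\|_*$. Hence
$$\begin{aligned}
\|c\|_1+2\|b\|_*-\|\hat c\|_1-2\|\hat b\|_*&\le\|c'_K\|_1-\|c'_{K^C}\|_1+4\|b\|_*-2\|b'\|_*\\
&\le\sqrt s\,(\|\Delta\|+4\|b\|)-Z.
\end{aligned}$$
Put $\omega=\theta\sqrt s$. The first-order optimality condition for (4), together with (14), gives
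$$\|M_0\Delta\|^2-2\|f'\|\|M_0\Delta\|\le\tau(\theta Z+\nu\|\Delta\|)+\mu\omega(\|\Delta\|+4\|b\|)-\mu\theta Z.$$

Let $\alpha=\tau\sqrt N/(1-q)$. The left side is at least $2\alpha\|M_0\Delta\|-(\alpha+\|f'\|)^2$. Insert (13). Since $\mu=\tau+2\alpha/\sqrt m$, the terms containing $Z$ cancel, and we are left with
$$\big((2-o(1))\alpha-\tau\nu-\mu\omega\big)\|\Delta\|\le(\alpha+\|f'\|)^2+4\mu\omega\|b\|.$$
Here $\tau\nu$ and $\|f'\|$ are $o(\alpha)$. Moreover $\omega=\sqrt{2sL}+\nu\le(1+o(1))\sqrt N$ and $\mu\sqrt N=(1+q)\alpha$. The coefficient on the left is therefore at least $(1-q-o(1))\alpha$, so
$$\|\Delta\|\le(1+o(1))\Gamma\tau+O(\omega/\sqrt N)\|b\|.$$
The lemma follows from $\omega=O(\sqrt{QkL})$ and $\operatorname{Fit}(S)-f=\Delta-f'$. $\square$

## Appendix C. Proof of Lemma 4.3

Let $f=Dh$, let $T_0\supset\operatorname{supp}h$ have size $k_1$, and put $\beta_j=\|h_{S_j^C}\|$. By (6), $Jk=o(u)$. We first suppose that the reserve is unlimited, and count the rows at the end. Let $\mathcal E$ be the event that
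$$\sum_{j\le J}\frac{\beta_j^2}{t_j^2}\le6k,\qquad\|\hat f_j-f\|\le(1+o(1))\Gamma\tau+O\big(\sqrt{QkL/N}\big)\beta_j\quad\text{for all }j,\tag{15}$$
with the constants of Lemma 4.2.

**An ideal run.** Suppose that $z_j$ is replaced by $f+\tau_jg_j$, with each $g_j$ drawn independently of the past. Then the sets $S_j$ are independent of the fitting block.

Let $F$ be disjoint from $T_0$. If $F\subset S_j$, some signed sum of the entries of $\Omega_Fg_j$ is at least $|F|Q^2\kappa\sqrt\lambda$. Each of the $2^{|F|}$ signed sums has variance at most $\kappa^2|F|$. Hence (1) holds with $\delta=2e^{-Q^4\lambda/2}$.

Apply Lemma 2.3 with $\varepsilon=P^{-3}$ and $n=\lfloor k/Q\rfloor+1$. Its failure probability is at most $\exp(O(k\log P)-Q^3k\lambda/3)\le e^{-10u}$. When it succeeds,
$$f=U_{S_j}c+Dh_{S_j^C}+f',\qquad\|c\|_0\le s,\quad\|f'\|\le\tau\sqrt N/P.$$
Lemma 4.2, applied conditionally on $S_j$, then gives the second part of (15).

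For the first part, note that an index $i\in T_0\setminus S_j$ satisfies either $|h_i|\le2t_j$ or $|h_i|\le2\tau_j|(\Omega g_j)_i|$. The $t_j$ form a geometric sequence, so the first case contributes at most $16k_1/3$ to the sum in (15). The second case contributes at most
$$\frac4{Q^4\kappa^2\lambda}\sum_j\|\Omega_{T_0}g_j\|^2.$$
The last sum is bounded by $\kappa^2$ times a chi-square variable with $Jk_1$ degrees of freedom. That variable is $O(u)$, except with probability $e^{-10u}$, so this contribution is $o(k)$. Altogether, $\mathcal E$ fails in the ideal run with probability at most $(2J+1)e^{-9u}\le e^{-8u}$.

**Comparison with the real run.** Condition on the history before step $j$, and put $v=f-\hat f_{j-1}$. The residuals of unused rows are i.i.d. $\mathcal N(0,V_j)$, where $\|v\|^2<V_j\le\|v\|^2+m\tau^2$. Let $\chi=\|\rho\|^2/(n_jV_j)$.

Call the step *regular* if both $\hat V_j/V_j$ and $\chi$ lie in $[1/2,3/2]$. By Lemma 2.1(b), a step is irregular with probability at most $4e^{-10u}$. In a regular step,
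$$V_j/\tau_j^2\le n_j/16,\qquad\|\rho\|^2/n_j^2\le3\tau_j^2/32.$$

Given the residuals, the rows of $X$ are independent with laws $\mathcal N(\rho_iv/V_j,\ I-vv^*/V_j)$. In a regular step, therefore,
$$z_j\sim\mathcal N\big(f+(\chi-1)v,\ \tau_j^2I-\chi vv^*/n_j\big).$$
This differs from the ideal law only in the direction of $v$. Apply Lemma 2.1(d) with $a^2\le n_j(\chi-1)^2/16$ and $b\le3/32$. The density with respect to the ideal law has second moment at most $1.01\,e^{n_j(\chi-1)^2/16}$.

Consider a hybrid run that uses the real $z_j$ in regular steps and the ideal one otherwise. Let $Y=n_j(\chi-1)^2$ in a regular step and $Y=0$ otherwise. Lemma 2.1(b) gives $\mathbb P(Y>z)\le2e^{-z/8}$, so $\mathbb Ee^{Y/16}\le3$.

Regard a history as consisting of the fitting block, the residuals and the vectors $z_j$. The density of the hybrid history with respect to the ideal one is then a product of $J$ factors, each with conditional second moment at most $4$. By Lemma 2.1(d), $\mathcal E$ fails in the hybrid run with probability at most $2^Je^{-4u}$.

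The real and hybrid runs agree until the first irregular step. So in the real run, all steps are regular and $\mathcal E$ holds, except with probability $4Je^{-10u}+2^Je^{-4u}\le e^{-u}$. We work on this event.

**The reserve suffices.** Step $j$ reads at most $2n_0+1+48V_j/\tau_j^2$ rows. Since $\tau_1\ge P^2Q\tau$, we have $V_1/\tau_1^2=O(m/Q^2)$. For the later steps, (15) gives
$$V_{j+1}=O\Big(m\tau^2+\frac{QkL}N\beta_j^2\Big),\qquad\text{while}\qquad\tau_{j+1}=\frac{t_j}{2Q^2\kappa\sqrt\lambda}.$$
Summing, and using the first part of (15), the total number of rows read is
$$O\Big(Ju+\frac m{Q^2}+\frac{Q^5\kappa^2k^2L\lambda}N\Big)=O\Big(\frac m{Q^2}\Big).$$
Here we used $Ju=O(QN\log P/P)$, the bounds (6), and $N^2\ge Q^8\kappa^2k^2L\lambda$. For large $Q$ the total is below $m/Q$, so the reserve does not run out.

**The output.** By (15), $\beta_J\le\sqrt{6k}\,Q^3\kappa\sqrt\lambda\,\tau$. Hence
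$$\sqrt{QkL/N}\,\beta_J=O(Q^{-1/2})\sqrt N\,\tau=o(\Gamma\tau).$$
The second part of (15) with $j=J$ now gives (7). $\square$
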